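# LEARNING AGAINST AN AGENT OF UNKNOWN PATIENCE IN QUADRATIC PRINCIPAL-AGENT GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal (P) can learn the private type of a myopic agent (A), but a patient agent can exploit her learning. If P does not know A's discount factor, must she choose between learning and protection? We answer this for the quadratic incentive game of Velicheti, Bose and Başar, where P commits to a policy based on noisy observations of A's actions. We measure information rent by the coefficient of the squared type in P's per-round regret, in the worst case over all real types. We find the exact frontier between the rent paid to a myopic agent and the rent guaranteed against all discount factors. When the game's cost parameter satisfies $\beta\le\sqrt3-1$, there is no trade-off: one policy has $O(\sqrt T)$ regret against a myopic agent and the least possible guaranteed rent. For every larger $\beta$, no policy achieves both. Under nondegeneracy conditions, the dichotomy extends to vector actions, where learning is free exactly when A would not wish to overstate his type.

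## 1 Introduction

In an incentive design problem, a principal P announces how her action will depend on that of an agent A, and A responds in his own interest. If P knows the parameter $\theta$ in their costs, an affine policy often induces her preferred outcome; see Başar (1984). If only A knows $\theta$, she generally pays an *information rent*.

Velicheti et al. (2026) show in a prototype quadratic game that an explore-then-commit (ETC) policy removes this rent when A is myopic. They also show that a forward-looking A can mislead ETC. Güçlü et al. (2026) find the order of the minimax regret in the same game when manipulation has a budget. In other games, Amin et al. (2013) and Haghtalab et al. (2022) obtain sublinear regret against discounting agents, in some cases without knowing the discount factor. Against a fully patient, unconstrained agent, all these bounds become at least linear in the horizon. They do not tell P whether she would have done better by not learning at all.

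We ask that question here: *must a policy that learns from a myopic agent be worse than the best fixed policy against a patient one?* The concluding discussion of Velicheti et al. (2026) suggests such a trade-off. We show that, for worst-case rents, it exists if and only if their cost parameter $\beta$ exceeds $\sqrt3-1$, and we compute it exactly.

Below that threshold, which is the range where they exhibit manipulation, it suffices to audit A's actions and let him *opt out* of being learned at a small cost. An agent patient enough to distort P's estimate prefers to opt out, and he then receives the best fixed policy. We also show that no policy affine in the observation history achieves the same pair of rents in this range.

The closest earlier question is that of Agrawal et al. (2018). They study repeated auctions with fresh values and unknown lookahead, and locate an unavoidable trade-off up to a constant factor. Arunachaleswaran et al. (2025) compute optimal commitments against finitely many patient types in finite games, subject to no external regret. Our construction borrows three ideas. Costly opting out appears in the privacy models of Conitzer et al. (2012), delaying the use of data in Haghtalab et al. (2022), and reviewing actions in blocks in Radner (1985). Our lower bound combines time averaging, in the spirit of Baron & Besanko (1984), with the Hunt–Stein idea of averaging over scales.

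## 2 The Prototype Game and Its Static Policies

P chooses $u\in\mathbb R$ and A chooses $v\in\mathbb R$. For a known $\beta>0$, their costs are
$$c_P=(\theta-u-v)^2+2u^2+\beta v^2,\qquad c_A=(\theta-u-v)^2+v^2 .$$
Call $x=(u+v,v)$ the *outcome*, and let $e=(1,0)$. Then
$$c_A=|\theta e-x|^2,\qquad c_P=\theta^2-2\theta\langle e,x\rangle+x^\top Kx,\qquad K=\begin{pmatrix}3&-2\\-2&2+\beta\end{pmatrix}.\tag{1}$$
P's best outcome is $\theta p$, where
$$p=K^{-1}e=\rho\,(1,k_p),\qquad \rho=\frac{\beta+2}{3\beta+2},\qquad k_p=\frac2{\beta+2}.$$
At the outcome $\theta x$, her cost exceeds its minimum $(1-\rho)\theta^2$ by $\theta^2\mathcal L(x)$, where
$$\mathcal L(x)=(x-p)^\top K(x-p)=\rho-2x_1+x^\top Kx .$$

Put $s(k)=1/(1+k^2)$ and $d(k)=1+2(1-k)^2+\beta k^2$. On the line through the origin with slope $k$, A's favorite outcome is $\theta a(k)$ and P's is $\theta g(k)$, where $a(k)=s(k)(1,k)$ and $g(k)=(1,k)/d(k)$. A's least cost on this line is $(1-s(k))\theta^2$, so he prefers flatter lines. P's losses at the two points are
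$$F(k):=\mathcal L(a(k))=\rho+\frac{1-4k+\beta k^2}{(1+k^2)^2},\qquad M(k):=\mathcal L(g(k))=\rho-\frac1{d(k)}.\tag{2}$$
We have $F\ge M$. The function $M$ vanishes only at $k_p$ and increases strictly on $[k_p,\infty)$.

P observes $y=v+w$ with $w\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Under an affine policy of slope $Q$, the noise adds $Q^2\sigma^2$ to A's expected cost and $3Q^2\sigma^2$ to P's. We use three such policies.

* The *linear policy* $u=Q_0y$, with $Q_0=1/\ell-1$, lets A choose any mean outcome on the line of slope $\ell$. He chooses $\theta a(\ell)$.
* The *cancelling policy* $u=-y$ gives A the expected cost $\theta^2+\sigma^2+v^2$. He chooses $v=0$, and P's loss is $\mathcal L(0)=\rho$.
* The *mean feedback policy* for slope $k>0$ and estimate $z$ is
$$\gamma_k(y;z)=\frac{(1-k)z}{d(k)}+Q\Big(y-\frac{kz}{d(k)}\Big),\qquad Q=\frac{k}{d(k)-1}-1.\tag{3}$$
Its mean outcomes form the line through $zg(k)$ in the direction $h=(1+Q,1)$. Since $h\perp e-g(k)$, A chooses $\theta g(k)$ when $z=\theta$. For $k=k_p$, this is the policy of Velicheti et al. (2026), with slope $Q^\star=(1-\beta)/\beta$.

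We next record the shape of $F$. Let $\mu(k)=(2+k-2k^2-\beta k)/k$, and let $\bar k$ be its positive zero. Then $\mu\ge0$ on $(0,\bar k]$ and $k_p<\bar k$. Also, $\bar k>1/2$ exactly when $\beta<4$. The derivative $F'$ has the sign of
$$\psi(k)=-2+(\beta-2)k+6k^2-\beta k^3=k(2k-1)(1+k^2)-k\mu(k)(1-k^2).$$
If $\beta<4$, then $\beta\bar k=2+\bar k-2\bar k^2<2$, so $\psi$ is convex on $[0,\bar k]$. Since $\psi(0)<0<\psi(\bar k)$, it has a unique zero $k^*$ there. If $\beta\ge4$, then $\psi<0$ on $[0,\bar k)$, and we set $k^*=\bar k$. In both cases, $F$ decreases strictly on $[0,k^*]$ and increases on $[k^*,\bar k]$. Finally, $\psi(k_p)=2k_p(k_p^2+2k_p-2)$, which gives
$$\operatorname{sign}(k^*-k_p)=\operatorname{sign}\big(\beta-(\sqrt3-1)\big).\tag{4}$$

## 3 The Repeated Game with Unknown Patience

The game is played in rounds $t=0,\dots,T-1$ with independent noises $w_t$. P commits to measurable maps
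$$u_t=\Gamma_t(y_0,\dots,y_t;\xi_0,\dots,\xi_t),$$
where the $\xi_t$ are her independent random draws. As in the ETC analysis of Velicheti et al. (2026), she does not use her realized costs. A observes $y_t$ and $\xi_t$ after playing $v_t$.

A privately knows both $\theta\in\mathbb R$ and a discount factor $\delta\in[0,1]$. At every history, he minimizes $\mathbb E\sum_{j\ge t}\delta^{j-t}c_A(u_j,v_j;\theta)$. He is *myopic* if $\delta=0$ and *patient* if $\delta=1$. His horizon is $L=1/(1-\delta)\in[1,\infty]$. We consider policies for which best responses exist, and our results hold however ties are broken.

Against the known-type baseline of Velicheti et al. (2026), P's regret is
$$\mathrm{Reg}_T(\theta,\delta)=\mathbb E\sum_t c_P(u_t,v_t;\theta)-T\big[(1-\rho)\theta^2+3(Q^\star)^2\sigma^2\big].$$
A pair of rents $(m,f)$ is *attainable* if there are policies, one for each $T$, and a constant $C_0$ such that, for every $\theta\in\mathbb R$,
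$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\theta,0)}T\le m\theta^2+C_0,\qquad
\limsup_{T\to\infty}\sup_{\delta\in[0,1]}\frac{\mathrm{Reg}_T(\theta,\delta)}T\le f\theta^2+C_0.\tag{5}$$
Thus $m$ is the rent paid to a myopic agent, and $f$ is the rent guaranteed against every discount factor. P's least cost is proportional to $\theta^2$, so these are competitive ratios up to normalization. The constant $C_0$ absorbs the cost of noise. For example, repeating the linear policy attains $(F(\ell),F(\ell))$, and repeating the cancelling policy attains $(\rho,\rho)$.

## 4 Explore-Then-Commit with an Opt-Out

Fix slopes $0<\ell<k$ with $M(k)<F(\ell)$. Write $a=a(\ell)$ and $g=g(k)$, and let $Q_0,Q,h$ be as in Section 2. Choose $N$ so large that $\tau=N/(N+1)$ satisfies
$$\eta:=\tau^2(1-s(k))-(1-s(\ell))>0 .$$
Let $H$ be an integer with $\sqrt T\le H\le T/4$, and let $\alpha\in(0,1)$ be a constant chosen below. P announces the following policy.

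1. **Opt-out.** Round $0$ uses the cancelling policy. If $|y_0|>R:=\sigma\sqrt{8\log T}$, then A has *opted out*, and P uses $u_t=Q_0y_t$ in all later rounds. Otherwise he *stays*, and steps 2 and 3 apply.
2. **Exploration and delay.** P uses $u_t=Q_0y_t$ for $1\le t\le2H$. From the first half, she forms the estimate $z=(Ha_2)^{-1}\sum_{t=1}^Hy_t$.
3. **Commitment with audits.** The remaining rounds are split into blocks with lengths in $[\alpha H/4,\alpha H]$. P uses $u_t=\gamma_k(y_t;z)$. In the last round of a block of length $n$, she adds $\pm\sqrt{N/n}\,S$ with a fair random sign, where $S=|h|\sum_{t\in\text{block}}(y_t-zg_2)$.

Because its sign is random, an audit adds $(N/n)\mathbb ES^2$ to A's expected cost and three times as much to P's. Audits deter a patient A from steering $z$ and then moving away from $zg$.

We now compute A's best response. Throughout, $T$ is large and $C$ denotes constants depending only on $\beta,\sigma,\ell,k$. Put
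$$\nu=3\sigma^2\big(Q^2-(Q^\star)^2\big),\qquad \chi=\sigma^2(Q_0^2-Q^2)_+,\qquad \omega=\exp(-H/L),\qquad W=\sum_{t=2H+1}^{T-1}\delta^t .$$
Note that $\delta^H\le\omega$. We take $\delta>0$. For $\delta=0$, A plays $v_0=0$, all deviations $r_t$ below vanish, and the same upper bounds hold.

**A steering problem.** Let $q_1\ge\dots\ge q_n>0$ and $\Lambda>0$. Let $S_t=S_{t-1}+r_t+\varepsilon_t$, with $S_0$ given and independent centered noises of variance $\varsigma^2$. Consider minimizing $\mathbb E[\sum_tq_tr_t^2+\Lambda S_n^2]$ over causal controls. Define
$$\Lambda_t=\Big(\Lambda^{-1}+\sum_{j>t}q_j^{-1}\Big)^{-1}.$$
Backward induction gives the unique optimal control $r_t=-(\Lambda_{t-1}/q_t)S_{t-1}$ and the value $\Lambda_0S_0^2+\varsigma^2\sum_{t\ge1}\Lambda_t$. The gain $\Lambda_{t-1}/q_t$ equals $1-\Lambda_{t-1}/\Lambda_t$ and is at most $\min\{\Lambda/q_n,\,1/(n-t+1)\}$. Hence
$$\mathbb ES_n=\frac{\Lambda_0S_0}{\Lambda},\quad \mathbb Er_t=-\frac{\Lambda_0S_0}{q_t},\quad \operatorname{Var}S_t\le n\varsigma^2,\quad
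\operatorname{Var}r_t\le n\varsigma^2\min\Big\{\frac\Lambda{q_n},\frac1{n-t+1}\Big\}^2.\tag{6}$$

**The commitment phase.** Given $z$, the blocks are separate problems for A. Let $\hat h=h/|h|$ and
$$b=\langle\theta e-zg,\hat h\rangle=(\theta-z)\langle g,\hat h\rangle,\qquad \phi(z)=|\theta e-zg|^2-b^2 .$$
The function $\phi$ is the square of a linear form in $(\theta,z)$. Write the mean outcome in round $t$ as $zg+(b+r_t)\hat h$, so that $r_t$ is A's deviation from his myopic response. Apart from the audit, his expected stage cost is $\phi(z)+r_t^2+Q^2\sigma^2$. Moreover, $S=nb+\sum(r_t+|h|w_t)$.

A block ending at round $t'$ is therefore a steering problem with weights $\delta^t$, initial state $nb$, and $\Lambda=\delta^{t'}N/n$. Let $W'$ be the sum of its weights. Its value is
$$W'\big(\phi(z)+Q^2\sigma^2\big)+\Lambda_0n^2b^2+(\text{a nonnegative term independent of }z).\tag{7}$$
Since $\tau\delta^{t'}/n\le\Lambda_0\le\Lambda$ and $\delta^nW'\le n\delta^{t'}\le W'$, we have
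$$\tau\delta^nW'\le\Lambda_0n^2\le NW'.\tag{8}$$

By (6), $\mathbb E[r_t\mid z]$ equals $b$ times a deterministic number in $[-N,0]$. Also, $\operatorname{Var}(r_t\mid z)\le C/n$ and $\mathbb E[S^2\mid z]\le n^2b^2+Cn$. Expanding P's cost around $\theta g$, her average regret per round in the block, audit included, is at most
$$M(k)\theta^2+\nu+C\big(|\theta|\,|\mathbb Ez-\theta|+\mathbb E(z-\theta)^2+1/n\big).\tag{9}$$

**The exploration phase.** Summing (7) over blocks gives A a continuation cost $D(z-z^\circ)^2$ plus a constant. By (8), $0<D\le CW$. The point $z^\circ$ lies between $\theta$ and the minimizer of $\phi$, and equals $\theta$ if $\phi$ is constant. Thus $|z^\circ-\theta|\le C|\theta|$.

For $1\le t\le2H$, write the mean outcome as $\theta a+r_ta/|a|$. A's expected stage cost is $(1-s(\ell))\theta^2+r_t^2+Q_0^2\sigma^2$. He sets $r_t=0$ during the delay. Since
$$H|a|(z-\theta)=\sum_{t=1}^H\big(r_t+|a|w_t/a_2\big),$$
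rounds $1,\dots,H$ form a steering problem with $q_t=\delta^t$, $S_0=H|a|(\theta-z^\circ)$ and $\Lambda=D/(H|a|)^2$. We claim that
$$1-\Lambda_0/\Lambda\le C\omega,\qquad \Lambda_0/\delta^H\le C/H .$$
If $L\le2H$, then $W\le\delta^{2H}L$ gives $\Lambda\le C\delta^{2H}/H$. Both claims follow, because $1-\Lambda_0/\Lambda\le\Lambda H\delta^{-H}$ and $\Lambda_0\le\Lambda$. If $L>2H$, they follow from $\omega\ge\delta^H\ge1/2$ and $\Lambda_0\le1/H$. Now (6) yields
$$|\mathbb Ez-\theta|\le C\omega|\theta|,\qquad \operatorname{Var}z\le C/H,\qquad \sum_{t=1}^H\mathbb Er_t^2\le C(1+\theta^2)H .$$

No constant so far depends on $\alpha$. Hence (9) is at most $(M(k)+C_1\omega)\theta^2+\nu+C_1/n$, with $C_1$ independent of $\alpha$. Choose $\epsilon\in(0,1)$ and then $\alpha$ so that
$$C_1\exp(-1/\epsilon)\le F(\ell)-M(k),\qquad \alpha=\epsilon(1-\tau).$$
Using $T/n\le CH$, P's regret after round $0$ is at most
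$$T\big[(M(k)+C_1\omega)\theta^2+\nu\big]+C(1+\theta^2)H\qquad\text{if A stays},\tag{10}$$
$$T\big[F(\ell)\theta^2+\nu+3\chi\big]+C\qquad\text{if A opts out}.\tag{11}$$

**The decision to opt out.** Let $G$ be A's optimal discounted cost after staying minus that after opting out. He could stay and use $r_t\equiv0$, so $G\le C(1+\theta^2)W$. In round $0$, he minimizes
$$v^2+G(1-\pi(v)),\qquad \pi(v)=\Pr(|v+w_0|>R).$$
If $G\le0$, he plays $v_0=0$, since $\pi$ is smallest there. If $G>0$, comparison with $v=0$ and $v=2R$ gives
$$v_0^2\le G,\qquad v_0^2+G(1-\pi(v_0))\le4R^2+G/T.\tag{12}$$
As $W\le T$, round $0$ costs P at most $C(\theta^2+\log T)$. We consider three ranges of $L$.

*Suppose $L\le H/\log T$.* Then $\omega\le1/T$ and $W\le T\omega^2\le1/T$. Therefore
$$\pi(v_0)\le\Pr(|w_0|>R/2)+4v_0^2/R^2\le C(1+\theta^2)/T .$$
Opting out thus adds at most $C(1+\theta^4)$ to the bound (10).

*Suppose $L\le\epsilon H$.* Then $M(k)+C_1\omega\le F(\ell)$, so the coefficient of $T\theta^2$ is at most $F(\ell)$ in both (10) and (11).

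*Suppose $L>\epsilon H$.* Then $\delta^n\ge1-n/L\ge\tau$. By (7) and (8), whatever $z$ is, each block costs A at least
$$W'\big[\tau^2|\theta e-zg|^2+Q^2\sigma^2\big]\ge W'\big[\tau^2(1-s(k))\theta^2+Q^2\sigma^2\big].$$
Rounds $1,\dots,2H$ cost him no less than they would after opting out. Consequently,
$$G\ge(\eta\theta^2-\chi)W,\qquad W\ge H\delta^{3H}\ge H\exp(-6/\epsilon).$$
If $\eta\theta^2\le2\chi$, the term $C_1\omega T\theta^2$ in (10) is at most $CT\chi$. Otherwise $G\ge\eta\theta^2W/2>0$, and (12) bounds the expected contribution of that term by
$$C_1T\theta^2(1-\pi(v_0))\le C\big(T\log T/H+\theta^2\big).$$
Together, these estimates establish our first result.

**Theorem 1.** *Let $0<\ell<k$ and $M(k)<F(\ell)$. There are constants $C,T_0$, depending only on $\beta,\sigma,\ell,k$, such that the policy above satisfies the following for all $T\ge T_0$, $\sqrt T\le H\le T/4$ and $\theta\in\mathbb R$.*

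*(a) If $L\le H/\log T$, then*
$$\mathrm{Reg}_T(\theta,\delta)\le T[M(k)\theta^2+\nu]+C(1+\theta^4)H.$$

*(b) For every $\delta\in[0,1]$,*
$$\mathrm{Reg}_T(\theta,\delta)\le T[F(\ell)\theta^2+\nu+C\chi]+C(1+\theta^2)H+CT\log T/H.$$

*In particular, $(M(k),F(\ell))$ is attainable.*

When $\beta<\sqrt3-1$, (4) allows $\ell=k^*$ and $k=k_p$, since $F(k^*)\ge M(k^*)>0=M(k_p)$. This choice gives $\nu=0$. Moreover, $\beta<k_p$ and $\psi(\beta)=-(\beta^2+2\beta-2)(\beta^2-2\beta-1)<0$, so $\beta<k^*<1$. Hence $0<Q_0<Q^\star$ and $\chi=0$. Taking $H=\lceil\sqrt T\rceil$ gives the following.

**Corollary 1.** *If $\beta<\sqrt3-1$, a single policy satisfies, for all large $T$ and all $\theta$,*
$$\mathrm{Reg}_T(\theta,\delta)\le\begin{cases}C(1+\theta^4)\sqrt T,&\text{if }L\le\sqrt T/\log T,\\[2pt] F(k^*)\theta^2T+C(1+\theta^2)\sqrt T\log T,&\text{for every }\delta\in[0,1].\end{cases}$$

Averaged over a Gaussian prior, the first line matches the $\sqrt T$ rate of ETC. We show next that the coefficient $F(k^*)$ in the second line cannot be improved.

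## 5 The Frontier over All Incentive Policies

Suppose arbitrary policies attain $(m,f)$. For $\theta\ge1$, let $X_{T,\theta}$ be the outcome in a uniformly random round, divided by $\theta$, when A is patient. Define $Y_{T,\theta}$ likewise for a myopic A. By (5), for some constant $C$,
$$\limsup_T\mathbb E\mathcal L(X_{T,\theta})\le f+C/\theta^2,\qquad \limsup_T\mathbb E\mathcal L(Y_{T,\theta})\le m+C/\theta^2.\tag{13}$$
A patient agent can copy the strategy of any other agent. So, for $Z\in\{X,Y\}$ and $\theta,\theta'\ge1$,
$$\mathbb E|e-X_{T,\theta}|^2\le\mathbb E\big|e-(\theta'/\theta)Z_{T,\theta'}\big|^2.\tag{14}$$

**Averaging over scales.** Every commutative semigroup has an invariant mean (Day, 1957). In particular, there is a positive linear functional on all bounded functions of $\theta\in[1,\infty)$ that fixes constants and is invariant under $\theta\mapsto\kappa\theta$ for every $\kappa\ge1$. By invariance, it sends $1/\theta$ and $1/\theta^2$ to zero.

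By (13), the moments of order at most two of $X_{T,\theta}$ and $Y_{T,\theta}$ have limits along a fixed free ultrafilter in $T$, and these limits are bounded in $\theta$. Apply the invariant mean to them. Both operations preserve positive semidefiniteness of the moment matrix $\mathbb E[(1,Z)(1,Z)^\top]$. The results are therefore the moments of some random vectors $X$ and $Y$, which satisfy
$$\mathbb E\mathcal L(X)\le f,\qquad \mathbb E\mathcal L(Y)\le m .$$
Apply the same operations to (14) at the types $\kappa_1\theta$ and $\kappa_2\theta$, where $\kappa_1,\kappa_2\ge1$. This gives
$$\mathbb E|e-X|^2\le\mathbb E|e-\kappa Z|^2\qquad\text{for all }\kappa>0,\ Z\in\{X,Y\}.$$
For $Z=X$, the right side is minimized at $\kappa=1$. For $Z=Y$, we minimize over $\kappa$. We obtain
$$\bar s:=\mathbb EX_1=\mathbb E|X|^2\in[0,1],\qquad (\mathbb EY_1)_+^2\le\bar s\,\mathbb E|Y|^2.\tag{15}$$

**Solving the averaged problem.** For $j\in(0,\bar k]$, put $\lambda(j)=2+\beta-2/j$. Comparing coefficients shows that
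$$x^\top Kx=\lambda(j)|x|^2+\mu(j)x_1^2+\tfrac2j(x_2-jx_1)^2,\qquad d(j)=\frac{\lambda(j)}{s(j)}+\mu(j).\tag{16}$$
Since $\mu(j)\ge0$, (15) and Jensen's inequality give
$$f\ge\rho-2\bar s+\lambda(j)\bar s+\mu(j)\bar s^2.\tag{17}$$
If $\mathbb EY_1\le0$, then $m\ge\rho$. Otherwise $\bar s>0$, and for $j\in[k_p,\bar k]$ we have $\lambda(j)\ge0$ and
$$m\ge\rho-2\mathbb EY_1+\Big(\frac{\lambda(j)}{\bar s}+\mu(j)\Big)(\mathbb EY_1)^2\ge\rho-\frac{\bar s}{\lambda(j)+\mu(j)\bar s}.\tag{18}$$

Write $\bar s=s(k)$ with $k\in[0,\infty]$. Take $j=\min\{k,\bar k\}$ in (17) and (18); if $k=0$, use instead that $X=e$ almost surely. One of the following holds, with inequalities between pairs read componentwise.

* $k\le k_p$ and $(m,f)\ge(0,F(k))$.
* $k_p<k\le\bar k$ and $(m,f)\ge(M(k),F(k))$.
* $k>\bar k$ and $(m,f)\ge\kappa\,(M(\bar k),F(\bar k))+(1-\kappa)(\rho,\rho)$, where $\kappa=\bar s/s(\bar k)$.

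In all three cases,
$$f\ge f^*:=\min\{F(k^*),\rho\}.$$
This bound uses only $X$, so it holds even if P knows that A is patient. A fixed policy from Section 2 attains it. For $\beta\le4$, we have $F(k^*)\le F(1/2)\le\rho$, so $f^*=F(k^*)$. For $\beta>4$, (2) gives $F>\rho$, so $f^*=\rho$.

Now let $\beta>\sqrt3-1$, so that $k_p<k^*$. The first case implies $(m,f)\ge(M(k_p),F(k_p))$. If $\beta\le4$ and $k>k^*$, then $(m,f)\ge(M(k^*),F(k^*))$, because $M$ is increasing beyond $k_p$ and smaller than $\rho$. This proves the lower bound in Theorem 2 below.

**Attainment.** Corollary 1 covers $\beta<\sqrt3-1$. At $\beta=\sqrt3-1$, we have $a(k_p)=p$, and the linear policy attains $(0,0)$.

For larger $\beta$, let $k\in[k_p,k^*]$. Every $0<\ell<k$ satisfies $F(\ell)>F(k)\ge M(k)$. Theorem 1 with $\ell\uparrow k$ therefore approaches $(M(k),F(k))$. Finally, P can use the cancelling policy for an initial fraction of the rounds and then start afresh. This yields convex combinations with $(\rho,\rho)$, and completes the proof of our main result.

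**Theorem 2.** *The closure of the set of attainable pairs consists of the pairs that are componentwise at least some point of the following frontier.*

1. *For $\beta\le\sqrt3-1$, the single point $(0,f^*)$, which is itself attainable.*
2. *For $\sqrt3-1<\beta\le4$, the arc $\{(M(k),F(k)):k_p\le k\le k^*\}$.*
3. *For $\beta>4$, that arc together with the segment from $(M(k^*),F(k^*))$ to $(\rho,\rho)$.*

Above the threshold, requiring $m=0$ raises the infimum of the guaranteed rent from $f^*$ to
$$F(k_p)=\frac{4(\beta+2)(\beta^2+2\beta-2)^2}{(3\beta+2)(\beta^2+4\beta+8)^2}>f^* .$$
At $\beta=2$, this is an increase from about $0.127$ to $0.18$. The ratio $F(k_p)/f^*$ tends to $4$ as $\beta\to\infty$.

**Affine policies.** Call a policy *affine* if each $u_t$ is affine in $(y_0,\dots,y_t)$, with coefficients depending only on P's random draws. This class contains ETC with a fixed or independently randomized horizon, and mean feedback with sequential Gaussian updating. It also contains our policy with the opt-out removed.

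Let $\beta<\sqrt3-1$, and suppose affine policies attain $(0,f)$. A can recover past noises, so his strategies are exactly the processes $v_t$ adapted to past noises, past draws and his own randomization. The square-integrable outcome processes he can induce thus form an affine space, and a patient A projects $\theta e$ onto it. Realizing all strategies on one probability space, we get
$$\mathbb E\big\langle e-X_{T,\theta},\,Y_{T,\theta}-Y_{T,1}/\theta\big\rangle=0 .$$
By (13) with $m=0$ and Cauchy–Schwarz, $\limsup_T|\langle e-\mathbb EX_{T,\theta},p\rangle|\le C/\theta$. Averaging over scales gives $\langle e-\mathbb EX,p\rangle=0$. However,
$$\langle e-a(k^*),p\rangle=\rho\,s(k^*)k^*(k^*-k_p)\ne0,$$
so $|\mathbb EX-a(k^*)|$ is bounded below by a positive number depending only on $\beta$.

The equation $\psi(k^*)=0$ is equivalent to $2-\lambda(k^*)=2\mu(k^*)s(k^*)$. Hence (15) and (16) give
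$$\mathbb E\mathcal L(X)=f^*+\mu(k^*)\,\mathbb E(X_1-s(k^*))^2+\tfrac2{k^*}\mathbb E(X_2-k^*X_1)^2 .$$
As $\mu(k^*)>0$, the excess over $f^*$ is at least a positive multiple of $|\mathbb EX-a(k^*)|^2$. We have shown the following.

**Proposition 1.** *For each $\beta<\sqrt3-1$ there is $c(\beta)>0$ such that affine policies attain $(0,f)$ only if $f\ge f^*+c(\beta)$.*

## 6 The Case with Vector Actions

The meaning of the threshold is clearer in a larger class of games. Let $u$ and $v$ be vectors, let $w_t\sim\mathcal N(0,\sigma^2I)$, and let $x=B_1u+B_2v$ with $[B_1\ B_2]$ invertible. Keep the costs (1), now with any unit vector $e$ and any $K\succ0$. Their difference is an externality that does not depend on $\theta$.

As before, put $p=K^{-1}e$, $\rho=\langle e,p\rangle$ and $\mathcal L(x)=(x-p)^\top K(x-p)$. Define attainability by (5) with baseline $(1-\rho)\theta^2$, the noise term being absorbed in $C_0$. We assume that
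$$e\text{ is not an eigenvector of }K,\qquad B_1^\top e\ne0,\qquad B_1^\top(e-p)\ne0.\tag{19}$$
Define
$$\mathbb S=\{x:|x|^2=\langle e,x\rangle\},\qquad f^*=\min_{\mathbb S}\mathcal L,\qquad \zeta=\rho/|p|^2 .$$
An agent who could name any $z$ and receive $zp$ would name $z=\zeta\theta$. Thus he wishes to *overstate* his type when $\zeta>1$. In the prototype, $\zeta-1=2(\beta^2+2\beta-2)/(\beta^2+4\beta+8)$.

**Lower bounds.** The derivation of (15) holds in any dimension, with first coordinates replaced by inner products with $e$. Let $a^*$ minimize $\mathcal L$ on the sphere $\mathbb S$, with Lagrange multiplier $\lambda$. The quadratic $\mathcal L(x)-\lambda(|x|^2-\langle e,x\rangle)$ is stationary at $a^*$ and at least $f^*$ on $\mathbb S$. Up to sign, chords from $a^*$ point in a dense set of directions. The quadratic is therefore convex, and at least $f^*$ everywhere. Taking its expectation at $X$ gives $f\ge f^*$.

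If $m=0$, then $Y=p$, and (15) gives $\bar s\ge\zeta\rho$. By Cauchy–Schwarz,
$$\rho\,\mathcal L(x)\ge(\langle e,x\rangle-\rho)^2.\tag{20}$$
For $\zeta\ge1$, it follows that $f\ge\rho(\zeta-1)^2=\mathcal L(\zeta p)$.

The point $\zeta p$ lies on $\mathbb S$. For $\zeta\ne1$, the gradient $2(\zeta-1)e$ of $\mathcal L$ there is not parallel to the normal $2\zeta p-e$, by (19). Hence $f^*<\rho(\zeta-1)^2$ whenever $\zeta\ne1$.

**Attainment.** Let $\mathbb S_+=\{a\in\mathbb S:\langle e,a\rangle>\zeta\rho\}$, on which $\mathcal L>0$. If $\zeta<1$, then (20) and $f^*<\rho(1-\zeta)^2$ place $a^*$ in $\mathbb S_+$. For every $\zeta$, the point $\zeta p\ne e$ lies in the closure of $\mathbb S_+$. It therefore suffices to attain $(0,\mathcal L(a))$ for a dense set of $a\in\mathbb S_+$. We take those $a=B_1u_a+B_2v_a$ with $v_a\ne0$ and $B_1^\top(e-a)\ne0$.

For a matrix $Q$, put $h(Q)=B_2+B_1Q$, which has full column rank. Choose $Q_0,Q,Q'$ with
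$$Q_0v_a=u_a,\qquad h(Q_0)^\top(e-a)=0,\qquad h(Q)^\top(e-p)=0,\qquad h(Q')^\top e=0 .$$
The last two equations are solvable by (19). The first two prescribe $Q_0$ and $Q_0^\top$ on one nonzero vector each, and are compatible because $\langle a,e-a\rangle=0$. Write $p=B_1u_p+B_2v_p$, and modify the policy of Section 4 as follows.

1. Round $0$ uses $u_0=Q'y_0$, under which A's cost is $|h(Q')v_0|^2$ plus a constant. Apply the opt-out test to one orthonormal coordinate of $h(Q')y_0$ in the range of $h(Q')$. In $R$, replace $\sigma$ by the standard deviation of that coordinate's noise.
2. The linear policy is $u=Q_0y$, and $z=\sum_{t=1}^H\langle a,h(Q_0)y_t\rangle/(H|a|^2)$. A's myopic mean outcome is $\theta a$. Only deviations along $a$ affect $z$, so he makes no others.
3. The commitment policy is $u=zu_p+Q(y-zv_p)$. The audit adds $\pm\sqrt{N/n}\,|S|\,u'$, where $S=\sum_{t\in\text{block}} h(Q)(y_t-zv_p)$ and $u'$ is fixed with $|B_1u'|=1$.

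Let $\Pi$ be the orthogonal projection onto the range of $h(Q)$. During commitment, A's stage cost is again $\phi(z)+|r_t|^2$ plus a noise constant, now with
$$b=(\theta-z)\Pi p,\qquad \phi(z)=|(I-\Pi)(\theta e-zp)|^2 .$$
As before, $\phi$ is constant or is minimized at a fixed multiple of $\theta$, and $\phi(z)+|b|^2\ge(1-\zeta\rho)\theta^2$. The steering solution applies to each coordinate of $r_t$. The argument of Section 4 therefore holds with $s(\ell),s(k),F(\ell),M(k)$ replaced by $\langle e,a\rangle,\zeta\rho,\mathcal L(a),0$. The noise constants change, but they enter (5) only through $C_0$. This proves the following.

**Theorem 3.** *Assume (19). The infimum of $f$ over all attainable pairs is $f^*$. Its infimum over attainable pairs with $m=0$ is $f^*$ if $\zeta\le1$, and is $\rho(\zeta-1)^2>f^*$ if $\zeta>1$.*

## 7 Discussion and Conclusion

A principal who learns from every myopic agent implicitly offers a patient agent the whole line of her preferred outcomes, since he can imitate any myopic type. If he would understate his type, the best fixed policy already treats him better than that line does. An opt-out then separates him from the myopic agent at no cost in rent. If he would overstate it, the line is more generous than P wishes to be, and she must sacrifice either learning or protection.

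Our optimality statements concern worst-case rents over an unbounded set of types. The bounds of Theorem 1 can be averaged over any prior with a finite fourth moment, but we have not determined the Bayesian frontier, which may differ. Nor do we claim optimality of the lower-order terms, or optimality against each intermediate discount factor separately. These questions, and the case of vector types, remain open here.
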